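# Exact yaw control of wind farms without wake truncation: a smoothed analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for globally optimal yaw control discard weak wakes, since otherwise the number of yaw combinations grows exponentially with the depth of the farm. We show that this is unnecessary once turbines differ slightly. We assume finitely many yaw angles, outputs bounded away from zero, and an independent random efficiency factor of bounded density for each turbine and angle. A deterministic sweep then finds the exact optimum of the untruncated problem. Consider Gaussian wakes with sum-of-squares superposition, a smooth power curve and wake parameters that do not depend on the local wind speed. For fixed model and density bound, and $n$ turbines with a minimum spacing, the expected number of simulations is $n\,2^{O(W)}$ for every layout in a strip of width $W$, and $2^{O(\sqrt n)}$ for every layout. For black-box simulations of farms of fixed width, in which influence travels downstream and obeys a known bound of order $\text{distance}^{-\alpha}$, we find a sharp threshold. Polynomially many simulations suffice if $\alpha\ge2$, whereas $\exp(\Theta(n^{2-\alpha}))$ are necessary and sufficient if $1<\alpha<2$.

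**Keywords.** Wind farm, yaw-based control, global optimization, smoothed analysis, isolation lemma.

## 1 Introduction

A wind turbine (WT) that is turned out of the wind loses power, but its wake is deflected and the turbines behind it may gain more than it loses, see, e.g., Meyers et al. (2022). Choosing the best yaw angles for a whole farm is the *wind farm yaw problem* (WFYP). Wakes decay only algebraically, so every turbine interacts with turbines arbitrarily far downstream. In this paper, we ask what these weak, distant interactions cost if we insist on the exact optimum.

### 1.1 Related work

Bestehorn et al. (2024) prove that the WFYP with a black-box objective is strongly $\mathcal{NP}$-hard. They solve it by covering the farm with overlapping sections and formulating an integer program. Wake effects below a threshold are discarded, and a section with $k$ turbines and $q$ angles takes $(q+1)^{k-1}$ simulations. The authors note two limitations: the effort grows strongly when the farm is enlarged in wind direction, and the solution need not stay optimal for larger sections. Without a threshold, a single line of $n$ turbines has $k=n$, and the method becomes full enumeration.

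Dynamic programming has been applied to a line of turbines, see Bitar and Seiler (2013); Dar et al. (2017). More generally, it handles interactions of *finite* range on a strip, see Bertelè and Brioschi (1972). The fast sweeps of Stanley et al. (2022) and Fleming et al. (2022) keep a single configuration and do not guarantee optimality. We know of no earlier subexponential bound for the exact WFYP with untruncated Gaussian wakes, even for one line of turbines.

Our setting is smoothed analysis, see Spielman and Teng (2004). Keeping lists of undominated partial solutions goes back to Nemhauser and Ullmann (1969). Such lists were analyzed under random perturbations by Beier and Vöcking (2004) and, for a fixed number of linear criteria, by Brunsch and Röglin (2015). In a wind farm, every downstream turbine contributes a criterion, so these bounds do not help. Our dominance test resembles dead-end elimination, see Goldstein (1994), and its survivors are the points of the variational principle of Ekeland (1974).

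Our bound on their number extends the isolation lemma, see Mulmuley et al. (1987); Beier and Vöcking (2006). The idea of shifting random weights in favor of one solution is taken from Kalai and Vempala (2005) and Ta-Shma (2015). Gamarnik et al. (2014) also exploit random rewards, but they obtain near-optimal solutions on graphs of bounded degree, under conditions that ensure correlation decay. We need no such condition.

### 1.2 Contributions and limitations

Dynamic programming is usually exponential in the *number* of variables that interact across a cut. We show that, under random efficiency factors, it is exponential only in the *total strength* of these interactions (Theorem 2.5). This has two consequences under the assumptions of Sect. 1.2.1.

First, consider Gaussian wakes with sum-of-squares superposition. The expected number of simulations is linear in the number of turbines and exponential only in the shorter side of the farm (Theorem 3.2). This covers deep farms as well as wide ones, irregular layouts, and objectives averaged over wind directions.

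Second, for black-box simulations of farms of fixed width with downstream influence, polynomially many simulations suffice exactly when the influence bound decays at least quadratically (Theorem 4.1). Quadratic decay is the rate of the Jensen and Gaussian wake deficits.

#### 1.2.1 Assumptions

The set of yaw angles is finite, turbines have a minimum spacing, and every turbine's output is bounded away from zero. Deactivated turbines are simply removed. Simulations are error-free, and upper bounds on the interactions are known. For Gaussian wakes we derive these bounds, assuming a smooth power curve and a wake that depends only on the yaw angle of the turbine causing it.

The essential assumption is that each turbine has its own efficiency at each angle. These factors are independent random variables with densities at most $\phi$, and the controller knows their values. For example, factors uniform on $[0.99,1.01]$ have $\phi=50$. The factors change the output but not the wakes.

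#### 1.2.2 Complexity theory point of view and computation time

The algorithm is correct for every value of the factors; only its effort is random. We count simulation runs. If there are $M$ of them, the remaining work is $O(nM^2)$ arithmetic operations after polynomial preprocessing. By Markov's inequality, a polynomial bound on $\mathbb EM$ therefore gives polynomial time with high probability.

Our bounds are asymptotic and deteriorate as $\phi$ grows, which is unavoidable for black-box simulations. We make no claim about run times on real farms.

### 1.3 Paper outline

Sect. 2 states the problem, describes the sweep and bounds its effort. Sect. 3 treats Gaussian wakes, and Sect. 4 treats black-box simulations. We conclude in Sect. 5. The lower bound is proved in Appendix A.

## 2 The wind farm yaw problem

### 2.1 Notation and WFYP formulation

There are $n\ge2$ turbines and a set $\Gamma$ of $q\ge2$ admissible yaw angles, with $0\in\Gamma$. A *simulation run* takes a configuration $x\in\Gamma^n$ and returns the outputs $f_1(x),\dots,f_n(x)\in[\kappa,1]$, where $\kappa>0$. The WFYP is

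$$\max_{x\in\Gamma^n}\ F(x),\qquad F(x):=\sum_{i=1}^n\xi_{i,x_i}\,f_i(x).\tag{1}$$

The *factors* $\xi_{i,\gamma}\in[0,2]$ are independent and have densities at most $\phi$, where $\phi\ge1$. The layout and the functions $f_i$ are fixed before the factors are drawn. Setting all factors to one gives the power objective of Bestehorn et al. (2024).

**Example 2.1** (The curse of dimensionality)**.** Let all factors be one. Let all outputs be $1/2$, except that $f_n=1/2+\varepsilon$ at one hidden configuration. All interactions are of order $\varepsilon$, yet finding the optimum takes $\Omega(q^n)$ runs. Without the factors, no positive bound on the interactions helps an exact black-box method.

### 2.2 Sweep approach for WFYP solution

#### 2.2.1 Stage values and cut weights

We decide the angles in the order $1,\dots,n$. To compare partial configurations, we use *stage values* $V_t\colon\Gamma^t\to\mathbb R$ with $V_n=F$. We also need nonrandom numbers $a_{tj}\ge0$, $j<t$, such that, for all values of the factors,

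$$\text{changing }x_j\text{ alone changes }V_t(x_1,\dots,x_t)-V_{t-1}(x_1,\dots,x_{t-1})\text{ by at most }a_{tj}.\tag{2}$$

We use two choices. In both, one simulation run evaluates $V_t(x)$.

*Downstream sweep.* Suppose the simulation is *causal*, i.e., $f_i$ depends only on $x_1,\dots,x_i$. Put $V_t(x):=\sum_{i\le t}\xi_{i,x_i}f_i(x)$. If changing $x_j$ changes $f_t$ by at most $I_{tj}$, then Eq. (2) holds with $a_{tj}=2I_{tj}$.

*General sweep.* For any simulation and any order, put $V_t(x):=F(x,0,\dots,0)$. A *mixed difference* of $F$ in $j$ and $k$ is an expression $F(x)-F(x')-F(x'')+F(x''')$, where $x'$ changes only $x_j$, $x''$ changes only $x_k$, and $x'''$ makes both changes. If $J_{jk}$ bounds their absolute values, then Eq. (2) holds with $a_{tj}=J_{tj}$.

**Definition 2.2** (Cut weight and dominance)**.** For $j\le t$ and $x,y\in\Gamma^t$, let

$$b_{tj}:=\sum_{s>t}a_{sj},\qquad \Delta_t(x,y):=\sum_{j:\,x_j\ne y_j}b_{tj}.$$

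The *cut weight* of the order is $B:=\max_t\sum_{j\le t}b_{tj}$. We say that $y$ *dominates* $x$ if $V_t(y)>V_t(x)+\Delta_t(x,y)$.

Thus, $y$ dominates $x$ if its lead exceeds everything that the remaining turbines could take away.

#### 2.2.2 The algorithm

The list $L_0$ contains only the empty configuration. For $t=1,\dots,n$:

1. Evaluate $V_t$ on all candidates in $L_{t-1}\times\Gamma$.
2. Let $L_t$ consist of the candidates that no other candidate dominates.

**Lemma 2.3.** *The list $L_t$ is exactly the set of configurations in $\Gamma^t$ that no configuration in $\Gamma^t$ dominates. In particular, $L_n$ is the set of global optima.*

*Proof.* Let $y$ dominate $x$ at stage $t-1$, and let $\gamma\in\Gamma$. By Eq. (2),

$$V_t(y,\gamma)-V_t(x,\gamma)>\sum_{j:\,x_j\neq y_j}(b_{t-1,j}-a_{tj})=\Delta_t\big((x,\gamma),(y,\gamma)\big).$$

So extensions of dominated configurations are dominated. By induction, every undominated element of $\Gamma^t$ is a candidate, and hence lies in $L_t$.

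Conversely, $\Delta_t$ satisfies the triangle inequality, so dominance is a strict partial order on a finite set. A dominated configuration is therefore dominated by an undominated one, which is a candidate. Hence it is not in $L_t$. Finally, $\Delta_n=0$. □

### 2.3 The required number of simulations

The following lemma assumes nothing about how the turbines interact.

**Lemma 2.4** (Counting lemma)**.** *Let $h,g_1,\dots,g_t\colon\Gamma^t\to\mathbb R$ be arbitrary nonrandom functions with $g_j\ge\kappa$, let $b_1,\dots,b_t\ge0$, and put*

$$H(x):=h(x)+\sum_{j=1}^t\xi_{j,x_j}\,g_j(x).$$

*Let $N$ be the number of $x\in\Gamma^t$ with*

$$H(y)\le H(x)+\sum_{j:\,x_j\ne y_j}b_j\qquad\text{for all }y\in\Gamma^t.\tag{3}$$

*Then*

$$\mathbb EN\le\prod_{j=1}^t\min\big\{q,\ (1+\phi b_j/\kappa)^q\big\}.$$

*Proof.* Call a pair $e=(j,\gamma)$ a *setting*, and put $s_e:=b_j/\kappa$. A configuration $x$ *uses* the settings $(j,x_j)$. Fix $x$, and let $E_x$ be the set of settings that it does not use.

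Lower $\xi_e$ by $s_e$ for every $e\in E_x$. This leaves $H(x)$ unchanged and lowers each $H(y)$ by at least $\sum_{j:\,x_j\ne y_j}b_j$. Hence, if $x$ satisfies Eq. (3), it is a maximizer after the shift. We bound the probability of the latter event.

Let $\psi\colon[-\infty,\infty)\to[0,\infty)$ be nonincreasing, let $\xi$ have density at most $\phi$, and let $s\ge0$. Then

$$\mathbb E\psi(\xi-s)\le\mathbb E\psi(\xi)+\phi\int_{\mathbb R}\big(\psi(v-s)-\psi(v)\big)\,\mathrm dv\le\mathbb E\psi(\xi)+\phi s\,\psi(-\infty).\tag{4}$$

Condition on the factors used by $x$. The indicator that $x$ is a maximizer is nonincreasing in each $\xi_e$ with $e\in E_x$. This remains true if the value $\xi_e=-\infty$ means that configurations using $e$ are forbidden. Apply Eq. (4) to these independent variables one after another. Its right-hand side is a positive linear functional of $\psi$, so monotonicity in the other variables is preserved. We obtain

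$$\mathbb P\big(x\text{ satisfies Eq. (3)}\big)\le\sum_{Z\subseteq E_x}\Big(\prod_{e\in Z}\phi s_e\Big)\,\mathbb P(\mathcal M_{x,Z}),$$

where $\mathcal M_{x,Z}$ is the event that $x$ maximizes the *unshifted* function $H$ among the configurations that use no setting from $Z$.

Ties have probability zero: if $x_j\ne y_j$, then $H(x)-H(y)$ is strictly increasing in $\xi_{j,x_j}$. For fixed $Z$, the probabilities $\mathbb P(\mathcal M_{x,Z})$ therefore sum over $x$ to at most one. Consequently,

$$\mathbb EN\le\sum_Z\prod_{e\in Z}\phi s_e=\prod_{j=1}^t(1+\phi b_j/\kappa)^q,\tag{5}$$

where $Z$ now runs through all sets of settings.

Finally, let $P$ be the set of indices for which the minimum in the claim is $q$. Divide $\Gamma^t$ into $q^{|P|}$ classes according to the angles on $P$, and condition on the factors of $P$. A configuration satisfying Eq. (3) also satisfies it within its class. Applying Eq. (5) to the remaining coordinates in each class proves the claim. □

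If all $b_j$ equal $\varepsilon$, every configuration within $\varepsilon$ of the maximum satisfies Eq. (3). The probability that there are two of them is at most $\mathbb EN-1$, which is $O(tq\phi\varepsilon/\kappa)$ for small $\varepsilon$. This is the isolation lemma. We need the opposite regime, in which near-ties are plentiful.

**Theorem 2.5.** *Both sweeps solve Eq. (1) exactly. Their number $M$ of simulation runs satisfies*

$$\mathbb EM\ \le\ q\sum_{t=0}^{n-1}\exp\Big(\sum_{j\le t}\min\{\ln q,\ q\phi b_{tj}/\kappa\}\Big)\ \le\ qn\,\exp(q\phi B/\kappa).\tag{6}$$

*Proof.* We have $M=q\sum_{t<n}|L_t|$. Conditional on the factors of WTs $t+1,\dots,n$, both choices of $V_t$ have the form required in Lemma 2.4, with $g_j(x)=f_j(x,0,\dots,0)$. By Lemma 2.3, $|L_t|$ is the number $N$ counted there. □

**Remark 2.6** (Identical turbines)**.** If all turbines are modeled as identical, one can draw artificial factors uniformly from $[1,1+\varepsilon]$, where $\varepsilon\le1$. Then $\phi=1/\varepsilon$, and the sweep returns a configuration within a factor $1+\varepsilon$ of the unperturbed optimum.

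## 3 Wind farms with Gaussian wakes

### 3.1 Wake model and main result

The turbines stand at points $z_i\in\mathbb R^2$. The unit of length is the minimum spacing, so $d_{ij}:=|z_i-z_j|\ge1$ for $i\ne j$. We write $z=(z_\parallel,z_\perp)$ for the components along and across the wind.

A turbine with yaw angle $\gamma$ causes the relative speed deficit $\delta(z,\gamma)\ge0$ at offset $z$. With the superposition of Katic et al. (1987),

$$f_i(x)=p\Big(x_i,\ \Big(\sum_{j\ne i}\delta(z_i-z_j,x_j)^2\Big)^{1/2}\Big).\tag{7}$$

A typical power curve below rated wind speed is $p(\gamma,v)=\cos^3(\gamma)(1-v)^3$. We assume that there is a constant $K\ge1$ such that, for all $|z|\ge1$ and $\gamma,\gamma'\in\Gamma$:

- **(W0)** Between zero and the largest combined deficit, $p(\gamma,\cdot)$ is twice continuously differentiable, with both derivatives bounded by $K$ in absolute value.
- **(W1)** $\delta(z,\gamma)\le K|z|^{-2}$.
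- **(W2)** $\delta(z,\gamma)\ge K^{-1}|z|^{-2}$ if $z_\parallel>0$ and $|z_\perp|\le1/2$.
- **(W3)** $\delta(z,\gamma)\le K\max\{\delta(z,\gamma'),|z|^{-10}\}$.

In this section, $\lesssim$ denotes an inequality up to a factor that depends only on the constants of the model.

**Example 3.1** (Gaussian wakes)**.** Let $\delta=0$ for $z_\parallel\le0$, and otherwise

$$\delta(z,\gamma)=\frac{\Lambda}{\sigma^2}\exp\Big(-\frac{(z_\perp-e)^2}{2\sigma^2}\Big).$$

The amplitude $\Lambda$, width $\sigma$ and deflection $e$ are functions of $(z_\parallel,\gamma)$. We require that $\Lambda$ and $\sigma/(1+z_\parallel)$ lie between positive constants, and that $e$ and $\sigma(z_\parallel,\gamma)-\sigma(z_\parallel,\gamma')$ are bounded. This includes the hub-height far wake of Bastankhah and Porté-Agel (2016), with thrust coefficient depending only on $\gamma$, fixed growth rates, and any near wake obeying the same bounds.

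To verify the conditions, put $s:=1+z_\parallel$ and $w:=|z_\perp|/s$. Then $|z|\le s(1+w)$, and $\delta\lesssim s^{-2}\exp(-cw^2)$ for some $c>0$. This gives (W1). In (W2), the exponent is bounded and $s\le2|z|$.

For (W3), the exponents of two angles differ by $O((1+w)^2/s)$. If $(1+w)^2\le s$, the two deficits therefore have a bounded ratio. Otherwise $|z|\le(1+w)^3$, and $\delta\lesssim(1+w)^{-30}\le|z|^{-10}$.

We also allow $f=(f_1,\dots,f_n)$ to be a convex combination of finitely many models of the form (7), each with its own wind direction, power curve and deficit, and with a common $K$. This covers wake steering under uncertain wind, cf. Quick et al. (2020).

**Theorem 3.2.** *Consider Eq. (1) with outputs in $[\kappa,1]$, for a model satisfying (W0) to (W3) or a convex combination of such models. Let the layout have minimum spacing one and lie in a strip of width $W\ge1$, of any orientation. Then one can compute an order and bounds $J_{jk}$ in polynomial time such that the general sweep finds the exact global optimum with*

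$$\mathbb EM\le n\,\exp\big(C\phi\min\{W,\sqrt n\}\big).$$

*The constant $C$ depends only on $K$, $q$ and $\kappa$.*

By Theorem 2.5, it suffices to achieve $B\lesssim\min\{W,\sqrt n\}$. The decay (W1) is too slow for this, since $|z|^{-2}$ is not even summable in the plane. We use that a distant wake matters much less to a turbine that is already in a nearby wake, and that few turbines can be free of nearby wakes.

Throughout, we use that a disk of radius $R\gtrsim1$ contains $O(R^2)$ turbines. Hence $\sum_{j:\,d_{ij}\ge R}d_{ij}^{-a}\lesssim R^{2-a}$ for each fixed $a>2$.

### 3.2 Interaction of two turbines

We first consider a single model. For $j\neq i$, put

$$u_{ij}:=\max_\gamma\delta(z_i-z_j,\gamma)^2,\qquad S_i:=\sum_{j\ne i}\min_\gamma\delta(z_i-z_j,\gamma)^2.$$

The sum of squares in Eq. (7) lies between $S_i$ and a constant. Call $j$ *weak* for $i$ if $u_{ij}\le K^2d_{ij}^{-20}$, and *strong* otherwise. By (W3),

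$$\sum_{j\text{ strong for }i}u_{ij}\le K^2S_i.\tag{8}$$

In particular, $S_i>0$ if some $j$ is strong for $i$. Define

$$\beta_{ij}:=\begin{cases}u_{ij}S_i^{-3/5}&\text{if $j$ is strong for $i$,}\\ d_{ij}^{-5}&\text{if $j$ is weak for $i$.}\end{cases}$$

For disjoint sets $X,Y$ of turbines, let $\beta(X,Y):=\sum_{i\in X,\,k\in Y}(\beta_{ik}+\beta_{ki})$.

**Lemma 3.3.** *There are explicit bounds $J_{jk}$ on the mixed differences of $F$ such that $\sum_{j\in X,\,k\in Y}J_{jk}\lesssim\beta(X,Y)$ for every partition $(X,Y)$ of the farm.*

*Proof.* Fix $i$, and drop it from $u_{ij}$, $d_{ij}$ and $S_i$. By (W0), the function $G(s):=p(\gamma,\sqrt s)$ satisfies $|G'(s)|\lesssim s^{-1/2}$ and $|G''(s)|\lesssim s^{-3/2}$ on the relevant range. So, for $k\ne i$, changing $x_k$ changes $f_i$ by $O(c_k)$, where

$$c_k:=\min\{u_k^{1/2},\ u_kS^{-1/2}\}.$$

Here and below, terms with a negative power of $S$ are omitted from a minimum if $S=0$. A mixed difference is at most twice either first difference, and it is also a double integral of $G''$ if $j,k\ne i$. With a suitable constant $C'$, the mixed differences of $\xi_{i,x_i}f_i(x)$ are therefore bounded by

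$$J^{(i)}_{jk}:=C'\min\{c_j,\ c_k,\ u_ju_kS^{-3/2}\}\quad(j,k\ne i),\qquad J^{(i)}_{ik}=J^{(i)}_{ki}:=C'c_k.$$

We claim that

$$\sum_{j\ne k}J^{(i)}_{jk}\lesssim\beta_{ik}\qquad\text{for all }k\ne i.\tag{9}$$

Let $k$ be strong. The left-hand side is $\lesssim u_kS^{-1/2}\big(1+\sum_{j\neq i}\min\{1,u_j/S\}\big)$. The strong $j$ contribute $O(1)$ to the last sum, by Eq. (8). The weak $j$ contribute $O(S^{-1/10})$, as one sees by splitting them at distance $S^{-1/20}$. Since $S\lesssim1$, the total is $\lesssim u_kS^{-3/5}$.

Let $k$ be weak. The term $j=i$ is $\lesssim d_k^{-10}$. A weak $j$ contributes $\lesssim\sqrt{c_jc_k}\lesssim d_j^{-5}d_k^{-5}$, and these terms sum to $O(d_k^{-5})$. A strong $j$ contributes

$$\lesssim u_jS^{-1/2}\min\{1,u_k/S\}\le(u_j/S)\,u_k^{1/2},$$

and these terms sum to $O(d_k^{-10})$ by Eq. (8). This proves Eq. (9).

Put $J_{jk}:=\sum_iJ^{(i)}_{jk}$. For $i\in X$, Eq. (9) gives $\sum_{j\in X,\,k\in Y}J^{(i)}_{jk}\lesssim\sum_{k\in Y}\beta_{ik}$. The case $i\in Y$ is symmetric. Summing over $i$ completes the proof. □

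### 3.3 Interaction of groups of turbines

**Lemma 3.4.** *Let $X,Y$ be disjoint sets of turbines, with $X$ contained in a rectangle of side lengths $\ell,D\ge1$ and any orientation. Suppose that $\sum_{k\in Y}d_{ik}^{-4}\le\tau$ for all $i\in X$. Then*

$$\sum_{i\in X}\sum_{k\in Y}\beta_{ik}\lesssim\tau^{2/5}\min\big\{|X|,\ \ell+D+\ell D\,\tau^{1/4}\big\}.$$

*Proof.* The sums $\sum_kd_{ik}^{-4}$ are bounded, so we may assume $0<\tau\lesssim1$. Divide the plane into *lanes* of width $1/2$ parallel to the wind. Let $r_i$ be the distance in wind direction from WT $i$ to the nearest upstream turbine in its lane, with $r_i=\infty$ if there is none. Then $r_i\ge1/2$, and (W2) gives $S_i\gtrsim r_i^{-4}$.

Fix $i\in X$. By (W1) and Eq. (8), the sum of $u_{ik}$ over the strong $k\in Y$ is $\lesssim\min\{\tau,S_i\}$. Their contribution to $\sum_k\beta_{ik}$ is thus $\lesssim\tau^{2/5}$. It is also $\lesssim\tau r_i^{12/5}=\tau^{2/5}(r_i\tau^{1/4})^{12/5}$. The weak $k$ contribute at most $\tau$. Together,

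$$\sum_{k\in Y}\beta_{ik}\lesssim\tau^{2/5}\min\{1,\ r_i\tau^{1/4}\}.\tag{10}$$

This gives the bound with $|X|$.

For the other bound, note that $O(\ell+D)$ lanes meet the rectangle. For the upstream-most turbine of $X$ in each lane, bound the minimum in Eq. (10) by one. The values $r_i$ of the other turbines of $X$ in that lane sum to at most the length of the piece of lane between the first and the last of its turbines in $X$. These pieces are disjoint, have width $1/2$, and lie within distance $1/2$ of the rectangle. Their total length is therefore at most $2(\ell+1)(D+1)\lesssim\ell D$. □

Lemmas 3.3 and 3.4 are linear in $J$ and $\beta$, and their statements do not involve the wind direction. They remain valid for convex combinations of models if $J$ and $\beta$ are combined in the same way.

### 3.4 Choice of the order

*Proof of Theorem 3.2.* By Lemma 3.3, it suffices to bound $\beta(\{1,\dots,t\},\{t+1,\dots,n\})$ for all $t$. We construct two orders and use the better one. Below, $D$ runs through $1,2,4,\dots$.

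*An order with $B\lesssim W$.* Number the turbines along the strip. Given $t$, draw the line across the strip through WT $t$. On each side of the cut, group the turbines whose distance from this line lies in $[D-1,2D-1)$.

Such a group lies in a $W\times D$ rectangle, at distance at least $D/2$ from all turbines on the other side. The strip contains $O(W)$ turbines per unit length, so Lemma 3.4 applies with $\tau\lesssim\min\{D^{-2},WD^{-3}\}$. The group contributes

$$\lesssim W\tau^{2/5}+D\tau^{2/5}+WD\tau^{13/20}\lesssim WD^{-4/5}+W^{2/5}D^{-1/5}+WD^{-3/10}.$$

The sum over $D$ is $O(W)$.

*An order with $B\lesssim\sqrt n$.* We show that every set $Q$ of $m$ turbines, with $m$ above a suitable constant, has a partition $(X,Y)$ with

$$|X|,|Y|\le0.9\,m\qquad\text{and}\qquad\beta(X,Y)\lesssim\sqrt m.\tag{11}$$

We use the random separator of Smith and Wormald (1998) and Har-Peled (2011). Take a smallest closed axis-parallel square containing at least $m/10$ turbines of $Q$. Its side length $\rho$ satisfies $\rho\gtrsim\sqrt m$. The concentric square of side $2\rho$ is a union of nine squares of side $2\rho/3$, so it contains fewer than $0.9\,m$ turbines of $Q$. Choose a concentric square with side length uniform in $[\rho,2\rho]$. Let $X$ be the part of $Q$ in this square, and let $Y:=Q\setminus X$. The size bounds in Eq. (11) hold.

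Group the turbines of $X$, and those of $Y$, whose maximum-norm distance from the boundary of the square lies in $[D-1,2D-1)$.

If $D\le\rho$, a group is covered by four rectangles of size $O(\rho)\times D$. Its expected cardinality is $O(mD/\rho)$, and we can take $\tau\lesssim D^{-2}$. By Lemma 3.4, its expected contribution to $\beta(X,Y)$ is

$$\lesssim\min\big\{(m/\rho)D^{1/5},\ \rho D^{-3/10}\big\}\le\sqrt m\,D^{-1/20},$$

where we bounded the minimum by the geometric mean. These terms sum to $O(\sqrt m)$.

If $D>\rho$, a group lies in a square of side $O(D)$, and we can take $\tau\lesssim mD^{-4}$. It contributes

$$\lesssim D\tau^{2/5}+D^2\tau^{13/20}\lesssim m^{13/20}D^{-3/5}.$$

These terms sum to $O(m^{13/20}\rho^{-3/5})=O(m^{7/20})$.

Hence $\mathbb E\,\beta(X,Y)\lesssim\sqrt m$. At most $m+1$ different partitions occur, and the best one satisfies Eq. (11).

Now list $X$ before $Y$, and order both recursively. Sets of bounded size are split arbitrarily, at cost $O(1)$ by Eq. (10). A pair $i\le t<k$ is separated when some set containing both $t$ and $t+1$ is split. These sets are nested, and their sizes decrease geometrically until they are bounded. Therefore,

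$$B\lesssim1+\sum_{r\ge0}\sqrt{0.9^r\,n}\lesssim\sqrt n.$$

Both orders and the bounds $J_{jk}$ can be computed in polynomial time, without the factors. Theorem 2.5 completes the proof. □

## 4 Black-box simulations

We now drop Eq. (7) and assume only that influence decays. Let $\alpha>1$ and $A>0$. A causal simulation has *decay $(A,\alpha)$* if, for all $j<i$, changing $x_j$ changes $f_i$ by at most $A(i-j)^{-\alpha}$.

In a strip of fixed width parallel to the wind, with turbines numbered downstream, $d_{ij}$ is at least a constant times $i-j$. Decay of order $\alpha$ in distance thus implies decay of order $\alpha$ in this sense. Put

$$\Psi:=\begin{cases}\min\{n,\ \phi^{1/(\alpha-1)}\}&\text{if }\alpha\ge2,\\ \min\{n,\ \phi\,n^{2-\alpha}\}&\text{if }1<\alpha<2.\end{cases}$$

**Theorem 4.1.** *There are positive constants $C$, $c$ and $\Psi_0$, depending only on $A$, $\alpha$, $q$ and $\kappa$, with the following properties.*

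*(a) For every causal simulation with decay $(A,\alpha)$, the downstream sweep solves Eq. (1) exactly, with*

$$\mathbb EM\le n\,e^{C\Psi}\quad\text{if }\alpha\ne2,\qquad\mathbb EM\le n^{C\Psi}\quad\text{if }\alpha=2.$$

*(b) Let $q=2$, $\kappa=1/2$ and $\Psi\ge\Psi_0$, and let the factors be uniform on $[1,1+1/\phi]$. Suppose a possibly randomized algorithm knows the factors, uses at most $M$ runs, and finds an optimum with probability at least $2/3$ for every causal simulation with decay $(A,\alpha)$. Then $M\ge e^{c\Psi}$.*

*Proof.* For (a), take $a_{tj}=2A(t-j)^{-\alpha}$, so that $b_{tj}=O((t+1-j)^{1-\alpha})$. Each exponent in the middle of Eq. (6) is at most a constant times

$$\sum_{m=1}^n\min\{1,\ \phi\,m^{1-\alpha}\}.$$

This sum is $O(\Psi)$ for $\alpha\ne2$, and $O(\Psi\ln n)$ for $\alpha=2$. Part (b) is proved in Appendix A. □

Part (b) also bounds the expected effort of an exact algorithm, since one can stop it after three times its largest expected number of runs. For fixed $\phi$ and $n\to\infty$, we obtain Table 1.

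**Table 1.** Expected number of runs needed for the exact optimum, in the worst case over causal simulations with decay $(A,\alpha)$.

| decay exponent | number of runs |
|---|---|
| $\alpha>2$ | $O(n)$ |
| $\alpha=2$ | $n^{O(1)}$ |
| $1<\alpha<2$ | $\exp(\Theta(n^{2-\alpha}))$ |

**Example 4.2** (Wake models in a farm of fixed width)**.** Suppose the deficits vanish for $z_\parallel\le0$ and satisfy (W1), and the power curve is Lipschitz. Then we have decay with $\alpha=2$, under both linear and sum-of-squares superposition. This includes the top-hat wake of Jensen (1983) with bounded deflection.

For an evenly spaced line of turbines along the wind, with Gaussian wakes and Eq. (7), we have $S_i\gtrsim1$ for $i\ge2$. The bound $c_k$ from Lemma 3.3 then gives $\alpha=4$, and so $\mathbb EM\le n\exp(O(\phi^{1/3}))$.

**Example 4.3** (Thrust depending on the local wind speed)**.** Let $f_i$ depend on $x_i$ and, with a uniform Lipschitz constant, on a local speed $U_i$. Let $U_i$ be a function of the angles and speeds of the turbines $j<i$. Assume that the direct effect of $x_j$ on $U_i$ is at most $A(i-j)^{-2}$. Assume also that $U_i$ has Lipschitz constant $\ell(i-j)\le A(i-j)^{-2}$ in $U_j$, where $\theta:=\sum_m\ell(m)<1$.

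A chain of $r$ steps of total length $m$ has a step of length at least $m/r$. The $r$-fold convolution therefore satisfies $\ell^{*r}(m)\le Ar^3\theta^{r-1}m^{-2}$. Summing over $r$ and convolving with the direct effect gives a total influence $O(m^{-2})$. So part (a) again applies with $\alpha=2$.

## 5 Concluding remarks

Under independent random efficiency factors, weak wakes need not be discarded, because they enter the exponent of the effort only through their total strength. For the Gaussian model of Sect. 3, this gives the exact optimum with an expected number of simulations that is linear in the depth of a farm of fixed width. For causal black-box simulations with $\alpha\ne2$, the exponent $\Psi$ is optimal up to a constant factor, in both $n$ and $\phi$.

Two questions remain open. At $\alpha=2$, we do not know whether the degree of the polynomial must grow with $\phi$. We have also not shown that the exponential dependence on $\min\{W,\sqrt n\}$ in Theorem 3.2 is necessary for fixed $\phi$.

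## Appendix A: Lower bound on the number of simulations

The simulation is fixed before the factors are drawn, so we cannot hide a better solution next to the one that the factors favor. Instead, we scatter many hidden solutions at random. They are so sparse that a given run almost surely misses them, but so dense that one can be reached by changing only turbines that are nearly indifferent.

We identify $\Gamma$ with $\{0,1\}$ and let the factors be uniform on $[1,1+1/\phi]$.

**Lemma A.1.** *Let $m\le n/2$ be a positive multiple of four, and let $\eta>0$ satisfy $\lambda:=\eta m\le1/2$. Put*

$$\mu:=m\min\{1,\phi\lambda/10\},\qquad h:=\lfloor\mu/200\rfloor,$$

*and assume $h\ge4$. Consider the simulations*

$$f_i(x)=\begin{cases}\tfrac12+\eta\,\Phi(x_1,\dots,x_m)&\text{if }m<i\le2m,\\ \tfrac12&\text{otherwise,}\end{cases}\tag{A1}$$

*where $\Phi\colon\{0,1\}^m\to[0,m]$ is $1$-Lipschitz in the Hamming distance. An algorithm that finds an optimum with probability at least $2/3$ for each of them, using at most $M$ runs, has $M\ge2^{h-1}-1$.*

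*Proof.* Put $R:=m/4$ and $k:=10h$, so $k\le\mu/20\le m/20$. Independently of the factors, form $\mathcal C\subseteq\{0,1\}^m$ by including each point independently with probability $\pi:=2^{-h}/\binom mR$. Let

$$\Phi(v):=\max\{0,\ R-\operatorname{dist}(v,\mathcal C)\},$$

with $\Phi=0$ if $\mathcal C$ is empty. For a full configuration, $\Phi$ refers to its first $m$ coordinates.

*The algorithm rarely sees $\Phi>0$.* For $1\le r\le R$, we have $\binom m{r-1}\le\frac13\binom mr$. Hence, for every fixed $v$,

$$\mathbb P(\Phi(v)>0)\le\pi\sum_{r<R}\binom mr\le2^{-h}.$$

Fix the factors and the random choices of the algorithm, and run it with $\Phi=0$. Its runs and its output are at most $M+1$ configurations, independent of $\mathcal C$. With probability at least $1-(M+1)2^{-h}$, the random function $\Phi$ vanishes on all of them. In that case, the algorithm behaves identically on the random simulation and returns a configuration with $\Phi=0$.

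*Such a configuration is rarely optimal.* Let $x^0$ choose the larger factor at each turbine, and put $F_0:=\frac12\sum_i\xi_{i,x_i^0}$. Every configuration with $\Phi=0$ has value at most $F_0$.

Call $j\le m$ *indifferent* if $|\xi_{j,0}-\xi_{j,1}|\le\lambda/10$. These events are independent and have probability at least $\min\{1,\phi\lambda/10\}$. By Chebyshev's inequality, there are at least $\mu/2\ge k$ indifferent turbines, except with probability at most $4/\mu\le1/200$. Condition on such factors, and let $P$ consist of the first $k$ indifferent turbines.

Let $Z\subseteq\{0,1\}^m$ be the set of points that differ from $x^0$ in exactly $R-h$ coordinates outside $P$. Since $R-h\ge m/5$ and $m-R-k\ge7m/10$,

$$\frac{|Z|}{\binom mR}=\frac{2^k\binom{m-k}{R-h}}{\binom mR}\ge2^k\,\frac{(R-h)^h(m-R-k)^{k-h}}{m^k}\ge\Big(\frac{1.4^{10}}5\Big)^h\ge4^h.$$

So $\mathcal C$ misses $Z$ with probability at most $\exp(-2^h)\le e^{-16}$.

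Suppose $v\in\mathcal C\cap Z$. Let $y$ agree with $v$ on $P$ and with $x^0$ elsewhere. Then $\Phi(y)\ge h$. As all factors are at least one,

$$F(y)\ge F_0-\frac k2\cdot\frac\lambda{10}+\eta mh=F_0+\frac{\lambda h}2>F_0.$$

Altogether, the success probability, averaged over $\mathcal C$, is at most $(M+1)2^{-h}+1/200+e^{-16}$. It is at least $2/3$ by assumption, so $M+1\ge2^{h-1}$. □

*Proof of Theorem 4.1(b).* Let $m$ be the largest multiple of four that is at most $\Psi/2$ if $\alpha\ge2$, and at most $n/2$ if $\alpha<2$. Put $\eta:=\min\{A,1/2\}\,(2m)^{-\alpha}$.

Then $\lambda\le1/2$. The simulations (A1) are causal, take values in $[1/2,1]$ and have decay $(A,\alpha)$. Moreover, $\mu$ is at least a positive constant times $\min\{m,\phi m^{2-\alpha}\}$, and hence at least a positive constant times $\Psi$. For sufficiently large $\Psi_0$, Lemma A.1 applies and gives $M\ge e^{c\Psi}$. □

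**Remark A.2.** In a square grid, Lemma A.1 applies to the upstream and downstream halves, with $m$ of order $n$ and $\eta$ of order $1/n$. Black-box simulations with influence at most $Ad_{ij}^{-2}$ therefore require $2^{\Omega(n)}$ runs in such a farm. Thus, Theorem 3.2 cannot be obtained from the decay of single wakes alone.
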